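# Exact Waiting Times for Initial Excitation-based Adaptive Observers under Gaussian Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract**—An adaptive observer based on initial excitation (IE) stores a nonsingular information matrix, after which the probing input can be withdrawn. The estimates then converge exponentially, at a rate that is only known to be positive. This paper asks how many further samples should be collected before the matrix is stored. We consider the discrete-time observer of Dey, Bandyopadhyay and Bhasin with a positive forgetting factor, a noise-free controllable plant of order $n$, and a Gaussian input burst followed by square-summable signals. If the matrix is stored at the first instant of full rank, the time constant of the observer has infinite mean. If it is stored $k$ samples later and the initial state satisfies an explicit generic rank condition, the time constant exceeds $t$ with probability $t^{-(k+1)/4}$, up to logarithmic factors. Exactly four further samples are then needed for a finite mean. For single-input plants, we find the tail exponent for every initial state, and show that the state enters only through its linear complexity. In particular, a single-input plant at rest, with fixed observability index, needs $\sqrt{8n}+O(1)$ further samples.

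## I. Introduction

An adaptive observer is useful only if its estimates settle in a reasonable time. Classical designs obtain exponential convergence from a persistently exciting input [2]. IE-based methods [3], [4] instead store the information gathered over a finite interval and keep using it.

Dey, Bandyopadhyay and Bhasin [1] recently gave such an observer for discrete-time linear time-invariant (LTI) systems. It estimates the initial state together with the plant parameters, and stores its information matrix as soon as the strong IE (SIE) test succeeds. In their example this happens at time $12$, the earliest possible instant. However, a matrix that has just become nonsingular may be very close to singular. It is therefore natural to ask how long the observer should wait, and whether the answer depends on the initial state that it is estimating.

The instant of full rank is well understood. Camlibel, van Waarde and Rapisarda [5] find the shortest informative experiment and note that random inputs achieve it. Boullé et al. [6] prove a general zero-one law for identification from a Gaussian input, and point out that it does not control the least singular value. Quantitative results assume a given excitation level of the input [7] or require a burn-in period [8], [9]. Similarly, moment bounds for least squares estimates and inverse information matrices are available for sufficiently long records [10], [11]. These results do not locate the record length at which a given moment becomes finite.

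For a Gaussian matrix with independent entries and $k$ more rows than columns, the least singular value is below $\varepsilon$ with probability of order $\varepsilon^{k+1}$; see [12] and its references. The data of an LTI system instead have Hankel structure, with one corner fixed by the initial state. Random Toeplitz matrices have been studied in growing dimension [13], and log canonical thresholds are known for minors of Hankel matrices whose entries are all free [14]. To our knowledge, the effect of a fixed corner on the exponent has not been determined. We show that it can change the exponent substantially.

*Contributions:* Under Assumptions 1 and 2 below, we prove the following.

1. For every initial state, the mean time constant is infinite after a wait of at most three samples, and finite after a wait of at least $n+4$.
2. For any number of inputs and outputs, and for initial states outside an explicit proper algebraic set, we find the exact tail exponent. A wait of four samples is then necessary and sufficient for a finite mean.
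3. For single-input plants, we find the exact exponent and the exact wait for every initial state.

The third result is the main one. It rests on a small-ball estimate for rectangular Toeplitz matrices with a corner of zeros (Lemma 5), which is sharp up to one logarithm.

*Notations:* For a matrix $K$, $s(K)\triangleq\min_{\|\xi\|=1}\|K\xi\|$, with $s(K)=1$ if $K$ has no columns. The space $\mathcal P_a$ of real polynomials in $z$ of degree less than $a$ is identified with $\mathbb R^a$. The coefficient of $z^t$ in $P$ is $[P]_t$, and $\operatorname{ord}P$ is the multiplicity of the root $0$. We write $x_+=\max(x,0)$. The positive constant $c$ may change from line to line, and $\lesssim$, $\asymp$ denote inequality and equality up to constant factors. Constants may depend on the plant, the initial state, the observer parameters, $k$ and the law of the input.

## II. Preliminaries

Let $u$ be a Gaussian vector with positive definite covariance.

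**Definition 1.** A function $f(u)\ge0$ has *exponent at least* $\theta$ if, for some $c$ and all small $\varepsilon>0$,
$$\mathbb P(f\le\varepsilon)\le\varepsilon^\theta\log^c(1/\varepsilon).$$
It has *exponent at most* $\theta$ if, likewise, $\mathbb P(f\le\varepsilon,\ \|u\|\le c)\ge\varepsilon^\theta/c$. It has *exponent* $\theta$ if both hold.

We write $f\approx\tilde f$ if each is at most $(2+\|u\|)^c$ times the other. This relation preserves both properties, since $\mathbb P(\|u\|>\log(1/\varepsilon))$ decays faster than every power of $\varepsilon$. If all blocks are polynomially bounded in $u$, block elimination gives
$$s\left(\begin{bmatrix}I&*\\0&K\end{bmatrix}\right)\approx s(K)\approx s\left(\begin{bmatrix}I&0\\ *&K\end{bmatrix}\right).\tag{1}$$

Next, let $(A,B)$ be a controllable pair of order $n$. Put $\mathcal R_l\triangleq\operatorname{im}[B\ AB\ \cdots\ A^{l-1}B]$, with $\mathcal R_0=\{0\}$.

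**Definition 2.** A state $x_0$ is *regular* if, for every $l\ge0$, the images of $x_0,Ax_0,\dots,A^lx_0$ in $\mathbb R^n/\mathcal R_l$ are linearly independent or span that space.

For a single input, controller coordinates give $x_t=(h_t,\dots,h_{t+n-1})$ for a scalar sequence $h$, where $h_{t+n}-u_t$ is a fixed linear function of $x_t$. We apply a standard notion [15] to these coordinates.

**Definition 3.** The *linear complexity* $L\in\{0,\dots,n\}$ of $x_0$ is the least $L$ for which some recursion $h_t=\sum_{i=1}^La_ih_{t-i}$ holds for all $L\le t<n$. In particular, $L=0$ if and only if $x_0=0$.

**Lemma 1.** (a) If $x_0\ne0$, some input makes $x_0,\dots,x_{n-1}$ linearly independent. (b) The states that are not regular form a proper algebraic set.

*Proof.* Part (a) is the argument of Hautus [16]. If no input moves $x_{t+1}$ out of the span of $x_0,\dots,x_t$, that span contains $\operatorname{im}B$ and is $A$-invariant. It is therefore $\mathbb R^n$.

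For (b), it suffices to find, for each $l<n$, one state satisfying the rank condition. Every trajectory has $x_t\equiv A^tx_0$ modulo $\mathcal R_l$ for $t\le l$. In Brunovsky coordinates [17], $x_t$ consists of chains $(h^i_t,\dots,h^i_{t+n_i-1})$, and passing to the quotient deletes the last $l$ entries of each chain. The images of $x_0,\dots,x_l$ thus form a trajectory of shorter chains. Every such trajectory arises from some $x_0$, so (a) provides one of maximal rank. ∎

## III. Problem Formulation

As in [1], consider the plant
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,$$
with $u_t\in\mathbb R^m$, $y_t\in\mathbb R^q$, $n=qr$ and $C=[I_q\ 0\ \cdots\ 0]$. The matrix $A$ has an unknown first block column, blocks $I_q$ on the block superdiagonal, and zeros elsewhere. Thus $r$ is the observability index. Let $F$ be a Schur matrix of the same form, with first block column $F^{(1)},\dots,F^{(r)}$.

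The unknown entries of $A-F$, $B$ and $x_0$ form a vector $\psi\in\mathbb R^N$, where $N=qn+mn+n$. The first filter of [1] gives $y_t=w_t\psi$, with
$$M_{t+1}=FM_t+[I_n\otimes y_t^\top\ \ I_n\otimes u_t^\top],\quad M_0=0,\qquad w_t=[CM_t\ \ CF^t].$$
The extended regressor $W_t$ stacks $w_t^{(0)}=w_t$ and
$$w_t^{(i)}=\alpha w_{t-1}^{(i)}+(1-\alpha)w_{t-1}^{(i-1)},\qquad w_0^{(i)}=0,\quad1\le i<N.$$
The second filter is $S_{t+1}=\sigma S_t+W_t^\top W_t$, $S_0=0$. If $S_t$ is stored at time $\tau$, the parameter error obeys $\tilde\psi_{t+1}=\Lambda_t\tilde\psi_t$, where
$$\Lambda_t=I-\frac{G_t}{1+\operatorname{tr}G_t},\qquad G_t=\kappa_1W_{t+1}^\top W_{t+1}+\kappa_2S_{t+1}^2+\kappa_3\mathbb 1_{\{t\ge\tau\}}S_\tau^2.$$

We set
$$D\triangleq n+mr,\qquad t_*\triangleq D+r,\qquad\tau\triangleq t_*+k,$$
and call the integer $k\ge0$ the *wait*. Lemma 2 shows that $t_*$ is almost surely the first instant of full rank. The algorithm of [1] prescribes no excitation threshold, so we read its SIE test as a test of positive definiteness. It also requires $\tau\ge N=qt_*$. Its wait is therefore $k=(q-1)t_*$, which is zero for single-output plants.

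**Assumption 1.** The pair $(A,B)$ is controllable, $x_0$ is deterministic, $\alpha,\sigma\in(0,1)$, $\kappa_1,\kappa_2\ge0$ and $\kappa_3>0$. The burst $u=(u_0,\dots,u_{\tau-2})$ is Gaussian, with any mean and any positive definite covariance.

**Assumption 2.** The later inputs make the sequences $u_t$ and $y_t$ square summable almost surely.

Assumption 1 covers any fixed probing signal with an arbitrarily small Gaussian dither. Assumption 2 says that the excitation is withdrawn. It holds, for example, if $A$ is Schur and the input is set to zero.

The objective is to find the tails of the *excitation level* $\zeta_k$ and of the *time constant* $\mathcal T_k$, defined by
$$\zeta_k\triangleq\lambda_{\min}\Big(\sum_{t<\tau}W_t^\top W_t\Big),\qquad\frac1{\mathcal T_k}\triangleq-\lim_{t\to\infty}\frac1t\log\|\Lambda_{t-1}\cdots\Lambda_0\|.$$

## IV. The Excitation Level

Assumption 1 is in force throughout this section.

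### A. Removal of the Two Filter Layers

Let $X_t\triangleq(x_t,u_t,\dots,u_{t+r-1})\in\mathbb R^D$. Let $H$ be the matrix with rows $X_t^\top$, $0\le t<D+k$.

**Lemma 2.** We have $\lambda_{\min}(S_\tau)\asymp\zeta_k\approx s(H)^2$. The matrix $\sum_{i<t}W_i^\top W_i$ is singular for $t<t_*$ and almost surely nonsingular for $t=t_*$.

*Proof.* The first block of $W_t$ is $w_t$, and the others are fixed combinations of $w_0,\dots,w_t$. Since $\sigma>0$,
$$\xi^\top S_\tau\xi\asymp\sum_{t<\tau}\|W_t\xi\|^2\asymp\sum_{t<\tau}\|w_t\xi\|^2.$$
The same observation bounds the rank at time $t$ by $qt$, which is less than $N$ for $t<t_*$.

Put $e_t=w_t\xi$ and $\omega_t=(y_t,u_t)$. Then $e_t=C\chi_t$ and $\chi_{t+1}=F\chi_t+\Theta\omega_t$, where $(\Theta,\chi_0)$ is a rearrangement of $\xi$. Let $\Theta^{(i)}$ be the block rows of $\Theta$. The form of $F$ gives
$$e_{t+r}-\sum_{i=1}^rF^{(i)}e_{t+r-i}=\sum_{i=1}^r\Theta^{(i)}\omega_{t+r-i}=\bar\Theta X_t.$$
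Here $\Theta\mapsto\bar\Theta\in\mathbb R^{q\times D}$ is a fixed linear bijection, because the canonical form makes $X_t\mapsto(\omega_t,\dots,\omega_{t+r-1})$ invertible.

The vector $\bar e=(e_0,\dots,e_{r-1})$ is a fixed invertible image of $\chi_0$, plus a term linear in $\Theta$ with coefficients affine in $u$. Hence $\xi\mapsto(\bar e,\bar\Theta)$ and its inverse have norms $\lesssim1+\|u\|$. Moreover,
$$\sum_{t<\tau}\|e_t\|^2\asymp\|\bar e\|^2+\|H\bar\Theta^\top\|_{\mathrm F}^2.$$
It follows that $\zeta_k\approx\min(1,s(H))^2\approx s(H)^2$.

Finally, $X_t$ is the state of a controllable system with input $u_{t+r}$, and $X_0$ can be chosen nonzero. For $k=0$, Lemma 1(a) shows that $\det H$ is a nonzero polynomial in $u$. It is therefore almost surely nonzero, in agreement with [5]. ∎

### B. Plants with Any Number of Inputs

**Lemma 3.** The function $s(H)$ has exponent at least $k+1-n$. If $x_0$ is regular, it has exponent at least $k+1$. If $m\ge2$, it has exponent at most $k+1$.

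*Proof.* Let $H'=H$ if $x_0$ is regular. Otherwise, obtain $H'$ by deleting the first $n$ rows of $H$. Let $T$ be the number of rows of $H'$, and put $\Pi(u,\xi)=H'\xi$.

*Step 1: The differential of $\Pi$ is onto at each zero with $\xi\neq0$.* Suppose that a nonzero vector $\gamma$ annihilates it. Then $\sum\gamma_tX_t=0$ at that point, and the affine function $\sum\gamma_t\xi^\top X_t$ does not depend on $u$. Let $l$ be the largest time index with $\gamma_l\ne0$.

The coefficients of $u_{l+r-1},\dots,u_l$, taken in this order, show that $\xi=(\xi_x,0,\dots,0)$. The coefficients of $u_{l-1},\dots,u_0$ then show that $\xi_x\perp\mathcal R_l$. This is impossible if $l\ge n$, which settles the case of deleted rows. In the regular case, we have $\xi_x^\top x_t=0$ for $t\le l$ and $\sum\gamma_tx_t=0$. Modulo $\mathcal R_l$, the vectors $x_0,\dots,A^lx_0$ are then neither spanning nor independent, a contradiction.

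*Step 2: The upper probability bounds.* Consider the set where $\|u\|\le R$ and $\frac12\le\|\xi\|\le2$. By Step 1, the sum of $\|\Pi\|^2$ and the squared $T\times T$ Jacobian minors has a positive minimum on it. This minimum is a semialgebraic function of $R$. Semialgebraic functions grow at most polynomially [18, Prop. 2.6.1], so the minimum is at least $R^{-c}$ for large $R$.

Take $R=\log(1/\varepsilon)$ with $\varepsilon$ small. Wherever $\|\Pi\|\le2\varepsilon$, some minor has modulus at least $R^{-c}$. For each minor, complete $\Pi$ by the unused coordinates to a polynomial map whose Jacobian is that minor. By Bézout's theorem, each point has at most $2^T$ nondegenerate preimages. Changing variables shows that the part of the set with $\|\Pi\|\le2\varepsilon$ has volume at most $R^c\varepsilon^T$.

If $s(H')\le\varepsilon$, the fibre of this part over $u$ contains a cylinder of length $\frac12$ and radius $\varepsilon/(cR)$ around a minimizing direction. The density of $u$ is bounded, so Fubini's theorem gives
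$$\mathbb P\big(s(H')\le\varepsilon,\ \|u\|\le R\big)\le R^c\varepsilon^{T-D+1}.$$
Since $s(H)\ge s(H')$, the first two claims follow.

*Step 3: The lower probability bound for $m\ge2$.* Write $X_t=(\bar x_t,u_{t+r-1})$. Then $\bar x_t$ is the state of a controllable pair $(\bar A,\bar B)$ with input $u_{t+r-1}$. By Heymann's lemma [16], there are $K$ and $v$ such that $(\bar A+\bar BK,\bar Bv)$ is controllable. Choose a hyperplane $\mathcal U\subset\mathbb R^m$ through $0$ containing $v$.

Under the constraint $u_{t+r-1}-K\bar x_t\in\mathcal U$, the vector $X_t$ is the state of a controllable system on a hyperplane of $\mathbb R^D$, and $X_0$ can be chosen nonzero. By Lemma 1(a), some choice of $u_0,\dots,u_{t_*-3}$ makes $X_0,\dots,X_{D-2}$ span this hyperplane.

For inputs in a small ball around that choice, the unit normal $\xi$ to these $D-1$ vectors has its last block bounded away from zero. Each of the remaining $k+1$ entries of $H\xi$ involves a new input through that block. Successive conditioning makes all of them at most $\varepsilon/(k+1)$ in modulus, with bounded inputs, with probability $\gtrsim\varepsilon^{k+1}$. ∎

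### C. Toeplitz Matrices with a Corner of Zeros

Step 1 above can fail for states that are not regular. In the single-input case, we restore it by rescaling the variable $z$. The rescaling leaves only the low-order coefficients of the data free to vary, and the next lemma shows that these suffice. Its proof uses the Wronskian argument of the Mason–Stothers theorem [19].

**Lemma 4.** Let $v$ have degree $e$, let $P\in\mathcal P_d$, and let $J\le e+d-1$. Suppose that $Q\triangleq Pv\bmod z^J$ is nonzero. Then the map
$$\mathcal P_{e+1}\times\mathcal P_d\ni(\dot v,\dot P)\longmapsto\big([P\dot v+v\dot P]_t\big)_{\deg Q<t<J}$$
is onto.

*Proof.* Let $\Delta=\gcd(v,P)$. Every multiple $Y\in\mathcal P_{e+d}$ of $\Delta$ has the form $P\dot v+v\dot P$: solve $P\dot v\equiv Y\pmod v$ with $\deg\dot v<e$, and divide $Y-P\dot v$ by $v$.

Write $Pv=Q+z^JU$, and put
$$\mathcal V=\mathcal P_{\deg Q+1}+z^J\mathcal P_{\deg U+1}\subset\mathcal P_{e+d},$$
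omitting the second term if $U=0$. Elements of $\mathcal V$ have zero coefficients for $\deg Q<t<J$. It therefore suffices to show that $\mathcal V$ represents every residue class modulo $\Delta$. This is clear if $U=0$, because then $\Delta\mid Q$.

Otherwise, let $\Omega=\gcd(Q,z^JU)$ and $l=J-\operatorname{ord}Q\ge1$. Write $Q=\Omega Q_1$ and $z^JU=\Omega z^lU_1$, where $Q_1$ and $z^lU_1$ are coprime. Put $\Phi=Q_1+z^lU_1$ and $\Delta_1=\gcd(\Phi,\Phi')$. Since $\Delta^2\mid\Omega\Phi$, comparing multiplicities at each root gives $\Delta\mid\Omega\Delta_1$.

The polynomial $\Delta_1$ is coprime to $z^lU_1$ and divides
$$Q_1\Phi'-Q_1'\Phi=z^{l-1}\big(lQ_1U_1+zQ_1U_1'-zQ_1'U_1\big).$$
This is nonzero because $z^lU_1/Q_1$ is not constant. Hence $\deg\Delta_1\le\deg Q_1+\deg U_1$.

For $\deg Y_1\le\deg Q_1$ and $\deg Y_2\le\deg U_1$, we have
$$U_1(Y_1+z^lY_2)\equiv U_1Y_1-Q_1Y_2\pmod{\Delta_1}.$$
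By coprimality, the right side runs through all polynomials of degree at most $\deg Q_1+\deg U_1$. As $U_1$ is invertible modulo $\Delta_1$, the polynomials $Y_1+z^lY_2$ represent all classes modulo $\Delta_1$. Their products with $\Omega$ lie in $\mathcal V$, and so does $\mathcal P_{\deg\Omega}$. Thus $\mathcal V$ represents all classes modulo $\Omega\Delta_1$, and hence modulo $\Delta$. ∎

For integers $d\ge1$ and $g,k\ge0$, put
$$J=d+g+k,\qquad j=g+k+1=J-d+1,\qquad b=j(j+1)/2.$$
For $v=\sum v_iz^i\in\mathcal P_J$, define
$$s_{d,g}(v)\triangleq\min_{P\in\mathcal P_d,\ \|P\|=1}\big\|([Pv]_t)_{g\le t<J}\big\|.$$
This is the least singular value of a $(d+k)\times d$ Toeplitz matrix that vanishes above its $g$-th superdiagonal. Define also
$$\vartheta(d,g)\triangleq\min_{\beta\ge0}\Big[b\beta+\sum_{a=0}^k\big(1-(d+a)\beta\big)_+\Big].\tag{2}$$
The bracket is convex and piecewise linear. Evaluating it at $\beta=0$ and $\beta=1/(d+a)$ gives
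$$\vartheta(d,g)=\min\Big\{k+1,\ \min_{0\le a\le k}\frac{j(j+1)+a(a+1)}{2(d+a)}\Big\}.\tag{3}$$
Its slope at zero shows that
$$\vartheta(d,g)=k+1\iff g(g+1)\ge2(k+1)(d-g-1).\tag{4}$$

**Lemma 5.** For $0<\varepsilon<\frac12$ and $\vartheta=\vartheta(d,g)$,
$$\varepsilon^\vartheta\lesssim\operatorname{vol}\{v\in[-1,1]^J:s_{d,g}(v)\le\varepsilon\}\lesssim\varepsilon^\vartheta\log(1/\varepsilon).$$

*Proof.* If $d=1$, then $s_{d,g}(v)=\|(v_g,\dots,v_{g+k})\|$ and $\vartheta=k+1$, so the claim holds. Assume $d\ge2$, so that $j<J$. For $0<\delta\le1$, put
$$\Psi(\delta)=\delta^b\prod_{a=0}^k\min(1,\varepsilon\delta^{-d-a}).$$
Substituting $\delta=\varepsilon^\beta$ shows that $\max\Psi=\varepsilon^\vartheta$.

*Step 1: The lower bound.* Factor $z^J-1=v^*P^*$ into real monic polynomials of degrees $j$ and $d-1$. This is possible because $z^J-1$ has a real linear factor, and $v^*$ and $P^*$ are coprime.

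For $v\in\mathcal P_J$ near $v^*$, there is a unique monic $P$ of degree $d-1$ with $[Pv]_t=0$ for $j\le t<J$. Indeed, this linear system is unit triangular at $v^*$. Let $Q=Pv\bmod z^J\in\mathcal P_j$, so that $Q=-1$ at $v^*$. A variation $\dot v\in\mathcal P_j$ at $v^*$ gives $\dot Q=P^*\dot v+v^*\dot P$. By coprimality, this vanishes only if $\dot v=0$. Hence $(Q,v_j,\dots,v_{J-1})$ are local coordinates.

For a small constant $c$, consider the coordinate box
$$\begin{aligned}|[Q+1]_{j-1-a}|&\le c\min(1,\varepsilon\delta^{-d-a})&&(0\le a\le k),\\|[Q+1]_t|&\le c&&(t<g),\\|v_i-v_i^*|&\le c\,\delta^{i-j}&&(i\ge j).\end{aligned}$$
Map it by $v\mapsto\hat v(z)=c\,\delta^jv(z/\delta)$. The image lies in $[-1,1]^J$ and has volume $\asymp\Psi(\delta)$. The monic polynomial $\hat P(z)=\delta^{d-1}P(z/\delta)$ satisfies $[\hat P\hat v]_t=c\,\delta^{J-t}[Q]_t$ for $t<J$. Therefore $s_{d,g}(\hat v)\le\varepsilon$, provided that $g\ge1$ or $\delta^J\le\varepsilon$.

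Now choose $\delta$ to maximize $\Psi$. If $g=0$, the term $a=k$ in (3) is at most $k+1$. A maximizer then has the form $\delta=\varepsilon^{1/(d+a)}$, which satisfies $\delta^J\le\varepsilon$. The lower bound follows.

*Step 2: Choice of scales.* Let $v\in[-1,1]^J$, and discard the null set $v_0=0$. Let $\delta$ be the largest of $1,\frac12,\frac14,\dots$ such that
$$\max_{i<j}|v_i|\delta^i\ge\max_{i\ge j}|v_i|\delta^i.$$
Choose $\nu$, an integer power of two, so that $\bar v(z)=v(\delta z)/(\nu\delta^j)$ satisfies
$$\max_i|\bar v_i|\le1,\qquad\max_{i<j}|\bar v_i|\ge\tfrac12.\tag{5}$$
If $\delta<1$, the maximality of $\delta$ also gives
$$\max_{i\ge j}|\bar v_i|\ge2^{-J}.\tag{6}$$
We have $\nu\le1$ if $\delta=1$ (taking the least admissible $\nu$), and $\nu\le2^J$ by (6) otherwise.

Fix $(\delta,\nu)$. Let $\mathcal E$ be the set of $v$ with these scales and $s_{d,g}(v)\le\varepsilon$. Put
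$$\eta_t=\min(1,\varepsilon\delta^{t-J}/\nu),$$
which is nonincreasing in $t$. Let $\mathcal I$ be the set of $(v,P)\in\mathcal E\times\mathcal P_d$ with $\frac12\le\|P\|\le2$ and $|[P\bar v]_t|\le2d\eta_t$ for $g\le t<J$. We estimate $\operatorname{vol}\mathcal I$ from both sides.

*Step 3: The fibres of $\mathcal I$.* For $v\in\mathcal E$, take a minimizing unit polynomial $P$, and normalize $P(\delta z)$ to a unit vector $P_0$. Since $\|P(\delta z)\|\ge\delta^{d-1}$, we have $|[P_0\bar v]_t|\le d\eta_t$ for $g\le t<J$.

On the $(d-1)$-dimensional space $P_0^\perp$, consider the linear forms $Y\mapsto[Y\bar v]_t/\eta_t$, $g\le t<J$, together with $d$ times the orthonormal coordinates. Select $d-1$ of these forms with the largest absolute determinant. By Hadamard's inequality, this determinant is $\lesssim\prod_{t=j}^{J-1}\eta_t^{-1}$.

By Cramer's rule, if the selected forms have modulus at most $1/d$ at $Y$, then all the forms have modulus at most one. In that case $(v,\lambda P_0+Y)\in\mathcal I$ for $\frac12\le\lambda\le1$. Consequently,
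$$\operatorname{vol}\mathcal I\gtrsim\operatorname{vol}\mathcal E\cdot\prod_{t=j}^{J-1}\eta_t.\tag{7}$$

*Step 4: The volume of $\mathcal I$.* We claim that
$$\operatorname{vol}\mathcal I\lesssim\nu^{j+1}\delta^b\prod_{t=g}^{J-1}\eta_t.\tag{8}$$
The pairs $(\bar v,P)$ lie in a fixed compact set, given by $\frac12\le\|P\|\le2$ and (5), together with (6) if $\delta<1$. It suffices to prove (8) for the part of $\mathcal I$ in a fixed neighbourhood of each point $(v^*,P^*)$ of that set.

By (5), $\operatorname{ord}(P^*v^*)\le(d-1)+(j-1)<J$. Thus $Q=P^*v^*\bmod z^J$ is nonzero; put $g^*=1+\deg Q$. Let $e=J-1$ if $\delta=1$, and $e=\deg v^*$ if $\delta<1$. In both cases $e\ge j$.

At $(v^*,P^*)$, the functions $[P\bar v]_t$, $g^*\le t<J$, have independent differentials with respect to $(\bar v_0,\dots,\bar v_e,P)$. For $\delta<1$, this is Lemma 4. For $\delta=1$, it holds because $\operatorname{ord}P^*<g^*$, so that $P^*\mathcal P_J$ contains all multiples of $z^{g^*}$ modulo $z^J$.

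Choose the neighbourhood so that these functions, the $\bar v_i$ with $i>e$, and some of the other coordinates form a coordinate system. Shrink it so that $|[P\bar v]_{g^*-1}|$ is bounded away from zero, and also $|\bar v_e|$ in the case $\delta<1$.

For fixed $(v_i)_{i>e}$, this part of $\mathcal I$ has volume $\lesssim\prod_{t=\max(g,g^*)}^{J-1}\eta_t$ in the variables $(\bar v_0,\dots,\bar v_e,P)$. If it is nonempty and $g^*>g$, then $\eta_t\ge\eta_{g^*-1}\gtrsim1$ for $g\le t<g^*$. The product may therefore start at $t=g$.

Returning to the variables $v_i=\nu\delta^{j-i}\bar v_i$ multiplies the volume by $\prod_{i\le e}\nu\delta^{j-i}$. The factors with $i\le j$ have product $\nu^{j+1}\delta^b$. Each other factor is $\lesssim1$: it equals $\nu$ if $\delta=1$, and it is at most $\nu\delta^{j-e}=|v_e/\bar v_e|$ if $\delta<1$. Integrating over $v_i\in[-1,1]$, $i>e$, proves (8).

*Step 5: Summation.* From (7), (8) and $\nu\le2^J$,
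$$\operatorname{vol}\mathcal E\lesssim\nu^{j+1}\delta^b\prod_{a=0}^k\min(1,\varepsilon\delta^{-d-a}/\nu)\lesssim\nu^{g+1}\Psi(\delta).$$
The sum over $\nu$ converges. There are $O(\log(1/\varepsilon))$ scales $\delta\ge\varepsilon$, and each contributes $\lesssim\varepsilon^\vartheta$. The other scales contribute $\lesssim\sum_{\delta<\varepsilon}\delta^b\lesssim\varepsilon^b\le\varepsilon^\vartheta$. ∎

### D. Single-Input Plants

**Lemma 6.** If $m=1$ and $x_0$ has linear complexity $L$, then $s(H)$ has exponent $\vartheta(d,g)$, where $d=n+r-L$ and $g=r+L-1$.

*Proof.* Here $J=d+g+k=\tau-1$. In controller coordinates, $X_t$ is a fixed invertible image of $(h_t,\dots,h_{t+D-1})$. Write
$$h(z)=\sum_{t<n+J}h_tz^t=h^0(z)+z^n\bar u(z).$$
The polynomial $h^0\in\mathcal P_n$ is fixed by $x_0$, and $\bar u\in\mathcal P_J$ is an invertible affine image of $u$. The Hankel matrix of $h$ acts by $P\mapsto([Ph]_t)_{D-1\le t<n+J}$ on $\mathcal P_D$. By (1), $s(H)$ is therefore $\approx$ the least singular value of
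$$\mathcal P_D\times\mathcal P_{D-1}\ni(P,Q)\longmapsto Ph-Q\bmod z^{n+J}.\tag{9}$$

We remove $h^0$ by the usual polynomial form of the Berlekamp–Massey construction. The pairs with $Ph^0\equiv Q\pmod{z^n}$ form a module with basis $(1,h^0)$, $(0,z^n)$. Give $(P,Q)$ the degree of the vector $(P,zQ)$. Column reduction [17, Sec. 6.3] yields a basis $(P_i,Q_i)$, $i=1,2$, whose degrees satisfy $l_1+l_2=n+1$ and for which
$$\deg\sum_iY_i(P_i,Q_i)=\max_i(\deg Y_i+l_i),\qquad P_1Q_2-P_2Q_1=c_0z^n,\quad c_0\ne0.$$

At least one $P_i(0)$ is nonzero. Among such basis elements, label one of least degree by $i=1$. By Definition 3, $L$ is the least degree of a pair in the module with $P(0)\neq0$. Hence $l_1=L$, $D-l_1=d$ and $D-l_2=g$. If $g>d$, the labelling forces $P_2(0)=0$.

The first $n$ coefficients of (9) define a fixed surjection, since $D-1\ge n$. Its kernel consists of the pairs $\sum Y_i(P_i,Q_i)$ with $Y_1\in\mathcal P_d$ and $Y_2\in\mathcal P_g$. Put
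$$\phi_i=(P_ih-Q_i)/z^n=P_i\bar u+E_i,$$
where the polynomials $E_i$ are fixed. A second application of (1) gives
$$s(H)\approx\min_{\|(Y_1,Y_2)\|=1}\|Y_1\phi_1+Y_2\phi_2\bmod z^J\|.\tag{10}$$

We have $P_2\phi_1-P_1\phi_2=c_0$. For a small constant $c_1>0$, the regions $|\phi_2(0)|>c_1$ and $|\phi_1(0)|>c_1$ therefore cover all inputs. If $g>d$, the first region alone does so.

On the first region, set $v=\phi_1/\phi_2\bmod z^J$. Multiplication by $\phi_2^{\pm1}$ modulo $z^J$ is polynomially bounded, so (10) and (1) give $s(H)\approx s_{d,g}(v)$. If a tilde marks the values for a second input, then
$$v-\tilde v\equiv c_0(\tilde{\bar u}-\bar u)/(\phi_2\tilde\phi_2)\pmod{z^J}.$$
Thus $\bar u\mapsto v$ is injective, and its Jacobian has modulus $|c_0/\phi_2(0)^2|^J\approx1$. The function $s_{d,g}$ is homogeneous of degree one, so Lemma 5 extends by scaling to cubes of side $\log^c(1/\varepsilon)$. This gives the required upper probability bound on the first region.

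The second region is needed only if $g\le d$. If $g=0$, then $s(H)\approx1$ there. Otherwise, the same argument with the indices exchanged gives the upper bound with exponent $\vartheta(g,d)$. By (4), this equals $k+1\ge\vartheta(d,g)$.

Finally, the input $\bar u=-E_1/P_1\bmod z^J$ has $\phi_1\equiv0\pmod{z^J}$. It lies in the first region and gives $v=0$. A bounded neighbourhood of it is mapped diffeomorphically onto a neighbourhood of zero. Lemma 5 and homogeneity give the lower probability bound. ∎

## V. Convergence Analysis

The last ingredient expresses the time constant through the stored matrix.

**Lemma 7.** Under Assumptions 1 and 2, almost surely,
$$\mathcal T_k=-\frac1{\log(1-\varkappa)},\qquad\varkappa=\frac{\kappa_3\,s(S_\tau)^2}{1+\kappa_3\operatorname{tr}S_\tau^2}.$$

*Proof.* The filters are stable, so $W_t$ is square summable and $S_t$ is summable. Hence $\sum_t\|\Lambda_t-\Lambda\|<\infty$, where
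$$\Lambda=I-\frac{\kappa_3S_\tau^2}{1+\kappa_3\operatorname{tr}S_\tau^2}$$
is symmetric positive definite with norm $1-\varkappa$. Choose $t_0$ so that $\sum_{t\ge t_0}\|\Lambda_t-\Lambda\|\le\|\Lambda\|/3$. Expanding the product gives
$$\|\Lambda_{t-1}\cdots\Lambda_{t_0}-\Lambda^{t-t_0}\|\le(\exp\tfrac13-1)\|\Lambda\|^{t-t_0}\le\tfrac12\|\Lambda^{t-t_0}\|.$$
The factors before $t_0$ are invertible and do not affect the exponential rate. ∎

The preceding lemmas combine into the main theorem.

**Theorem 1.** Let Assumptions 1 and 2 hold, and fix the wait $k\ge0$. There is $c>0$ such that, for all small $\varepsilon$ and all large $t$,
$$c^{-1}\varepsilon^{\overline\theta/2}\le\mathbb P(\zeta_k\le\varepsilon)\le\varepsilon^{\underline\theta/2}\log^c(1/\varepsilon),$$
$$c^{-1}t^{-\overline\theta/4}\le\mathbb P(\mathcal T_k>t)\le t^{-\underline\theta/4}\log^ct,$$
with the following exponents.

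(a) For every $x_0$, one may take $\overline\theta=k+1$ and $\underline\theta=k+1-n$.

(b) If $x_0$ is regular, one may take $\overline\theta=\underline\theta=k+1$.

(c) If $m=1$ and $x_0$ has linear complexity $L$, one may take $\overline\theta=\underline\theta=\theta_k$, where
$$\theta_k=\min\left\{k+1,\ \min_{0\le a\le k}\frac{(k+r+L)(k+r+L+1)+a(a+1)}{2(n+r-L+a)}\right\}\tag{11}$$
and $a$ ranges over integers.

*Proof.* Lemma 7 gives $1/\varkappa\le1+\mathcal T_k\le2/\varkappa$. Together with Lemma 2, this yields
$$\zeta_k\approx s(H)^2,\qquad(1+\mathcal T_k)^{-1}\approx s(H)^4.$$
Part (c) now follows from Lemma 6 and (3). Parts (a) and (b) follow from Lemma 3, except for the lower probability bound when $m=1$. That bound follows from (c), since $\theta_k\le k+1$. ∎

The estimate for $\zeta_k$ does not use Assumption 2. If a small threshold is prescribed in the SIE test, it gives the probability that the threshold has not been reached at time $\tau$.

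**Corollary 1.** Let Assumptions 1 and 2 hold.

(a) For every $x_0$, $\mathbb E\mathcal T_k$ is infinite if $k\le3$ and finite if $k\ge n+4$.

(b) If $x_0$ is regular and $\ell>0$, then $\mathbb E\mathcal T_k^\ell<\infty$ if and only if $k+1>4\ell$.

(c) If $m=1$, then $\mathbb E\mathcal T_k<\infty$ if and only if
$$k\ge4\quad\text{and}\quad(k+r+L)(k+r+L+1)>8(n+r-L)+12.\tag{12}$$

*Proof.* Integrating the tails shows that $\mathbb E\mathcal T_k^\ell$ is finite if $\underline\theta>4\ell$ and infinite if $\overline\theta\le4\ell$. This proves (a) and (b).

For (c), let $k\ge4$. The bracket in (2) exceeds $4$ at $\beta=0$. Keeping only its first four summands bounds it below by $4+\beta(b-4d-6)$, with equality at $\beta=1/(d+4)$. Hence $\theta_k>4$ if and only if $b>4d+6$, which is (12). ∎

*Remark 1.* Condition (12) is most demanding at $L=0$. That case gives the least wait that works for all initial states, and it requires only $n$ and $r$ to be known. For $L=0$ and $k\ge n$, the choice $a=k-n$ in (11) gives
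$$\theta_k\le k+1-n+\frac{(n+r)(n+r-1)}{2(k+r)}.$$
Thus the loss of $n$ in Theorem 1(a) cannot be reduced uniformly in $k$.

*Remark 2.* The design in [1] allows $\sigma\in(-1,1)$, but some restriction is needed in Lemma 2. At time $t_*$, the stacked matrix of the $w_t$ is square and almost surely invertible. Choose $\xi$ so that $w_t\xi$ is a unit vector at $t=t_*-2$ and zero at the other times $t<t_*$. Then $\xi^\top S_{t_*}\xi=\sigma+(1-\alpha)^2$. This is negative for the values $\alpha=0.26$ and $\sigma=-0.98$ used in [1], although the SIE condition holds.

## VI. Illustrative Examples

The following values are exact consequences of Theorem 1 under Assumptions 1 and 2. No simulation is involved.

*The plant of [1].* Here $n=r=3$, $m=2$, $t_*=12$ and
$$A=\begin{bmatrix}0.4&1&0\\0.5&0&1\\-0.1&0&0\end{bmatrix},\quad B=\begin{bmatrix}0.1&-0.2\\0.2&0.1\\0.3&0\end{bmatrix},\quad x_0=\begin{bmatrix}1\\1\\1\end{bmatrix}.$$
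The row $[3\ \ 6\ \ {-5}]$ spans the left kernel of $B$ and annihilates neither $AB$ nor $x_0$. Hence the pair is controllable and $x_0$ is regular. Storing the matrix at $\tau=12$ gives $\mathbb P(\mathcal T_0>t)=t^{-1/4+o(1)}$. The mean is finite exactly when $\tau\ge16$, and the second moment exactly when $\tau\ge20$.

*Single-input single-output plants at rest.* For $r=n$ and $L=0$, the second condition in (12) reads $(k+n)(k+n+1)>16n+12$. The least wait for a finite mean is five for $n=2,3,4,5$, and four for every other order.

*Single-input plants with many outputs.* For fixed $r$ and $L=0$, the least wait is $\sqrt{8n}+O(1)$. The table shows the dependence on the initial state for $n=8$ and $r=1$.

| Linear complexity $L$ | $0$ | $1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|---|
| $\theta_0$ | $1/9$ | $3/8$ | $6/7$ | $1$ | $1$ |
| $\theta_4$ | $8/5$ | $12/5$ | $17/5$ | $23/5$ | $5$ |
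| Least wait for a finite mean | $8$ | $7$ | $5$ | $4$ | $4$ |

For this plant, the requirement $\tau\ge N$ in [1] corresponds to a wait of $70$.

## VII. Conclusion

We have related the storing time of an IE-based adaptive observer to the tail of its time constant, for a noise-free controllable plant, a positive forgetting factor and a Gaussian burst that is later withdrawn. Storing at the first instant of full rank always gives an infinite mean. For regular initial states, four further samples are necessary and sufficient. For single-input plants, (11) and (12) give the exponent and the required wait for every initial state.

For multi-input plants whose initial state is not regular, including plants at rest, we have proved only the bounds in Theorem 1(a). The exact exponent in that case remains open. Other directions are the dependence of the constants on the plant order, inputs of bounded amplitude, and measurement noise.

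## References

[1] A. Dey, S. Bandyopadhyay, and S. Bhasin, "Initial excitation-based adaptive observers for discrete-time LTI systems," arXiv:2511.13117, 2025.

[2] G. Kreisselmeier, "Adaptive observers with exponential rate of convergence," *IEEE Trans. Autom. Control*, vol. 22, no. 1, pp. 2–8, 1977.

[3] S. B. Roy, S. Bhasin, and I. N. Kar, "Combined MRAC for unknown MIMO LTI systems with parameter convergence," *IEEE Trans. Autom. Control*, vol. 63, no. 1, pp. 283–290, 2018.

[4] A. Dhar, S. Basu Roy, and S. Bhasin, "Initial excitation based discrete-time multi-model adaptive online identification," *Eur. J. Control*, 2022.

[5] M. K. Camlibel, H. J. van Waarde, and P. Rapisarda, "The shortest experiment for linear system identification," arXiv:2407.12509, 2024.

[6] N. Boullé, D. Halikias, S. E. Otto, and A. Townsend, "A zero-one law for one-shot system identification," arXiv:2607.15832, 2026.

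[7] J. Coulson, H. J. van Waarde, J. Lygeros, and F. Dörfler, "A quantitative notion of persistency of excitation and the robust fundamental lemma," *IEEE Control Syst. Lett.*, vol. 7, 2023.

[8] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," in *Conf. Learning Theory*, 2018, pp. 439–473.

[9] I. Ziemann, "A note on the smallest eigenvalue of the empirical covariance of causal Gaussian processes," arXiv:2212.09508, 2022.

[10] R. J. Bhansali and F. Papangelou, "Convergence of moments of least squares estimators for the coefficients of an autoregressive process of unknown order," *Ann. Statist.*, vol. 19, no. 3, pp. 1155–1162, 1991.

[11] N. H. Chan and C.-K. Ing, "Uniform moment bounds of Fisher's information with applications to time series," *Ann. Statist.*, vol. 39, no. 3, pp. 1526–1550, 2011.

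[12] M. Rudelson and R. Vershynin, "Smallest singular value of a random rectangular matrix," *Comm. Pure Appl. Math.*, vol. 62, no. 12, pp. 1707–1739, 2009.

[13] A. Onatski and V. Kargin, "The smallest singular value of large random rectangular Toeplitz and circulant matrices," arXiv:2412.17091, 2024.

[14] A. Conca, M. Mostafazadehfard, A. K. Singh, and M. Varbaro, "Hankel determinantal rings have rational singularities," arXiv:1709.05685, 2017.

[15] J. L. Massey, "Shift-register synthesis and BCH decoding," *IEEE Trans. Inf. Theory*, vol. 15, no. 1, pp. 122–127, 1969.

[16] M. L. J. Hautus, "A simple proof of Heymann's lemma," *IEEE Trans. Autom. Control*, vol. 22, no. 5, pp. 885–886, 1977.

[17] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.

[18] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[19] W. W. Stothers, "Polynomial identities and Hauptmoduln," *Quart. J. Math.*, vol. 32, no. 3, pp. 349–370, 1981.
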